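\documentclass[11pt,letterpaper]{article}
\usepackage{fullpage,times,amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\K}{\mathcal K}
\newcommand{\M}{\mathcal M}
\newcommand{\NS}{\mathcal N(\mathcal S)}
\newcommand{\diam}{\operatorname{diam}}
\newcommand{\KL}{\operatorname{KL}}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\title{Bounding Random Feature Kernels by Averaging:\\
On Uniform Concentration without Nets or Chaining}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Zhou, Xiong and Singh that the kernel of a random ReLU layer is uniformly close to its expectation on a compact set. The proof writes the error as an average of derivatives along a random segment and applies Jensen's inequality. It takes about a page and uses no net, union bound, chaining or quoted concentration theorem. It gives explicit constants, covers collinear inputs, and attains the rate $\sqrt{d/r}$ for $r$ features in dimension $d$, with no logarithmic factor. We also include a short derivation of the companion results on variational posteriors.
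\end{abstract}

\section{Introduction}

A layer of ReLU units with Gaussian weights defines a random kernel whose mean is a multiple of the arc-cosine kernel \cite{CS,DFS}. This makes it possible to approximate a deep Gaussian process (DGP) by a Bayesian neural network (BNN) of finite width \cite{CBMF}. Zhou, Xiong and Singh \cite{ZXS} construct such networks from blocks. Their main estimate, Theorem 1 of \cite{ZXS}, says that the random kernel of a block is close to its mean at all pairs of inputs \emph{simultaneously}. That theorem is our subject.

For a single pair, the error is an average of independent variables and is easy to control. The difficulty is the supremum, and three kinds of argument are relevant. {\bf First}, one can take a union bound over a net and interpolate, following Rahimi and Recht \cite{RR}. The proof in \cite{ZXS} takes this route, with a trigonometric computation of a moment generating function and an estimate of a random Lipschitz constant. A single net normally costs a logarithm. For instance, the matrix estimate in \cite[Theorem 3.2]{DRZ} gives accuracy $\epsilon$ with $O(d\epsilon^{-2}\log(1/\epsilon))$ features. The {\bf second} approach, chaining, removes the logarithm by using nets at all scales. Up to constants, our bound can be deduced from chaining theorems for quadratic and product processes \cite{Bed,Dir,Men}, or for differentiable random fields \cite{Spo,BS}. Applications of chaining to neural networks include \cite{GK,Wel}. A {\bf third} approach replaces the net by a change of measure \cite{CG,Oli,Zhi}. The argument closest to ours is that of Zhivotovskiy \cite[Proposition 2]{Zhi}, who treats \emph{linear} features by averaging over balls. It relies on the fact that such averaging leaves a bilinear form unchanged, which is false for the ReLU kernel.

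\medskip\noindent
{\bf Averaging the derivative.}
A directional derivative is linear in the direction, even when the function is not linear. We therefore apply the change of measure to the derivative, at a random point of a random segment. The cost is the logarithm of one Jacobian. A chaining proof needs a scalar moment estimate, and then a covering bound, a sequence of nets, a maximal inequality at each scale and a sum over scales. We keep the scalar estimate and replace everything else by one application of Jensen's inequality.

The ingredients have a history. Averaging over segments comes from the classical proof of Morrey's inequality \cite[Chapter 7]{GT}. Controlling a random function by a deterministic integral inequality is the method of Garsia, Rodemich and Rumsey \cite{GRR}. Changes of measure at several scales appear in \cite{AB}. Our contribution is their combination in Lemma \ref{lem:avg} and the resulting proof. The rate itself is not new.

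\subsection{Preliminaries}

{\bf Random features and their kernels.}
Write $t_+=\max(t,0)$, and let $w,w_1,\dots,w_r$ be independent $N(0,I_d)$ vectors. For $x,y\in\R^d$, set
\[
h_w(x,y)=(w\cdot x)_+(w\cdot y)_+,\qquad
\hat\K=\frac1r\sum_{i=1}^r h_{w_i},\qquad \K=\E h_w,\qquad \Delta=\hat\K-\K .
\]
In the network $\NS$ of \cite{ZXS}, the empirical and expected kernels of layer $\ell$ are $\hat\K$ and $\K$ evaluated at activated outputs of layer $\ell-1$. A bound on $|\Delta|$ over $\M\times\M$ thus applies to any layer, at all outputs lying in $\M$, however they were produced.

\medskip\noindent
{\bf The statement to be proved.}
Let $\M\subset\R^d$ be compact, with $\|x\|_2\le c_\M$ on $\M$ and $c_\M>0$. Theorem 1 of \cite{ZXS} asserts that $|\Delta(x,y)|\le\epsilon$ for all non-collinear $x,y\in\M$, except with probability at most
\begin{equation}\label{eq:source}
c_1c_\M\diam(\M)^2\exp\left\{-\frac{r\epsilon^2}{8(1+d)\nu_\M^2}\right\},
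\end{equation}
for some constant $c_1>0$ and some $\nu_\M$ depending on $\M$. The proof there takes $\epsilon$ to be small, and its $c_1$ absorbs factors depending on $\M,d,r$ and $\epsilon$. We assume $\diam(\M)>0$, since otherwise there is no non-collinear pair.

\section{Building the uniform bound: segments and moments}

We begin with the two lemmas behind the proof and then state the theorem. All proofs are in the supplement.

\medskip\noindent
{\bf What replaces the net?}
The first lemma is about a deterministic function. It bounds the supremum in terms of the derivative at a random point in an independent random direction.

\begin{lemma}\label{lem:avg}
Let $\Omega=-\Omega\subset\R^n$ be compact and convex with nonempty interior, and let $U,V$ be independent and uniform on $\Omega$. If $F:\R^n\to\R$ is locally Lipschitz and differentiable almost everywhere, with $F(0)=0$, then
\[
\exp\Big(\frac16\sup_\Omega|F|\Big)\le(3e)^n\,\E\, e^{V\cdot\nabla F(U)} .
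\]
\end{lemma}

\noindent
{\bf What is needed from the weights?}
When $F$ is random, the expectation of the right side involves only derivatives at fixed points in fixed directions. For these, a routine estimate of Bernstein type suffices. Let $B$ be the closed unit ball of $\R^d$.

\begin{lemma}\label{lem:mgf}
Fix $x,y,x',y'\in B$ with $x,y\ne0$, and let $\xi=\frac18(x',y')\cdot\nabla h_w(x,y)$. Then
\[
\E\, e^{s(\xi-\E\xi)}\le e^{s^2/6}\qquad\text{for }0\le s\le1 .
\]
\end{lemma}

\subsection{Uniform concentration for the kernels of $\NS$}

Together with Markov's inequality, the lemmas give part (a) below. Part (b) is the theorem of \cite{ZXS}, extended to collinear pairs.

\begin{theorem}\label{thm:main}
Let $d,r\ge1$, and write $p(\epsilon)=\Prob\big(\sup_{x,y\in\M}|\hat\K(x,y)-\K(x,y)|>\epsilon\big)$.

\smallskip\noindent
(a) For every $\epsilon>0$, with $\tau=\epsilon/c_\M^2$,
\[
p(\epsilon)\le(3e)^{2d}\exp\left\{-\frac{r\min(\tau^2,16\tau)}{1536}\right\}.
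\]
(b) Choose any $c_1$ such that $\kappa=c_1c_\M\diam(\M)^2>1$, and any finite $\epsilon_0\ge16c_\M^2$. Then $p(\epsilon)$ is at most \eqref{eq:source} for all $0<\epsilon\le\epsilon_0$, with
\[
\nu_\M^2=\frac{12c_\M^2\epsilon_0}{\theta},\qquad \theta=\min\Big(1,\frac{\log\kappa}{\log67}\Big).
\]
\end{theorem}

For example, when $\epsilon\le16c_\M^2$ we may take the prefactor $\kappa=67$ and $\nu_\M=14c_\M^2$. Neither depends on $d$, $r$ or $\epsilon$. In the same range, part (a) shows that $r\ge1536\,c_\M^4\,\epsilon^{-2}(5d+\log(1/\delta))$ features give accuracy $\epsilon$ with probability at least $1-\delta$.

\medskip\noindent
{\bf The range of the parameters.}
Part (b) asks for a prefactor above one and a bounded range of $\epsilon$. No proof could allow a prefactor below one or an unbounded range, even at a single pair of inputs.

\begin{proposition}\label{prop:nec}
Fix $r$ and non-collinear $x,y$. Suppose that $b>0$ and that $\Prob(|\Delta(x,y)|>\epsilon)\le\kappa e^{-b\epsilon^2}$ for all $0<\epsilon<\epsilon_0$, where $\epsilon_0\in(0,\infty]$. Then $\kappa\ge1$ and $\epsilon_0<\infty$.
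\end{proposition}

\noindent
{\bf Remark 1.}
The proof in \cite{ZXS} bounds the Lipschitz constant of $\Delta$ by computing a variance at the point where the gradient is largest. That point depends on the weights, so the summands there cannot be treated as independent. Lemma \ref{lem:avg} avoids this issue because $U$ and $V$ are independent of the weights.

\medskip\noindent
{\bf Remark 2.}
The last display of that proof has a prefactor proportional to $(r\epsilon^2)^{-d/(1+d)}$. This decay also follows from part (b), after doubling $\nu_\M^2$, since $e^{-2t}\le t^{-d/(1+d)}e^{-t}$ for $t>0$.

\medskip\noindent
{\bf Remark 3.}
The rate $\sqrt{d/r}$ is optimal on $B$. Let $\hat\Sigma=\frac1r\sum_iw_iw_i^T$. Since $t^2=t_+^2+(-t)_+^2$, we have $x^T(\hat\Sigma-I)x=\Delta(x,x)+\Delta(-x,-x)$. Hence $2\sup_{B\times B}|\Delta|\ge\|\hat\Sigma-I\|\ge\|(\hat\Sigma-I)e_1\|_2$, and the last quantity has mean square $(d+1)/r$.

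\subsection{Relationship to inducing point posteriors}

Theorem \ref{thm:main} concerns the prior of $\NS$. For completeness, we also cover Theorems 2 and 3 of \cite{ZXS}, which concern its variational posterior.

Consider one output column $\mathbf f$ of a layer with input matrix $H$. In $\NS$ we have $\mathbf f=\Phi(H)\mathbf v$, where $\Phi(H)$ is the matrix of $r$ features. The weight vector $\mathbf v$ has prior $N(0,I_r)$ and an arbitrary Gaussian variational law. For random features, $\hat\K(H,H')=\Phi(H)\Phi(H')^T$.

The scheme of Salimbeni and Deisenroth \cite{SD} starts from a centered Gaussian process with kernel $k$. It assigns an arbitrary Gaussian variational law to the values $\mathbf u$ at $r$ inducing points $Z$, and keeps the prior conditional law of $\mathbf f$ given $\mathbf u$. Its formulas require $k(Z,Z)$ to be invertible, and we assume this. In both schemes, the variational laws of $\mathbf v$ or $\mathbf u$ factor over layers and columns. The evidence lower bound (ELBO) is the expected log likelihood minus the sum of their KL divergences from the priors.

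\begin{theorem}[{\cite[Theorems 2 and 3]{ZXS}}]\label{thm:post}
If $k=\hat\K$ at every layer, the two schemes have the same variational law of the layer outputs and the same ELBO, under a bijection of their parameters. For general $k$, this holds with the features $\Phi(H)=k(H,Z)k(Z,Z)^{-1/2}$, once each column of the BNN receives conditionally independent centered Gaussian noise with covariance
\[
D(H)=k(H,H)-k(H,Z)k(Z,Z)^{-1}k(Z,H).
\]
\end{theorem}

The matrix $D(H)$ is the offset in \cite{ZXS}. Given $H$ and $Z$, it does not involve the variational means or covariances. The proof is the standard whitening substitution \cite{HMFG}, which \cite{ZXS} performs after expanding those means and covariances. Performing it first makes the expansion unnecessary.

\section{Discussion}

Uniform concentration of the ReLU kernel follows from the fundamental theorem of calculus, an affine change of variables and a scalar moment bound. The sum over scales in a chaining proof becomes the integral $\int_0^1\log(1/t)\,dt=1$. Like the bound of \cite{ZXS}, ours depends on the ambient dimension. Chaining gives finer information when $\M$ has small Gaussian width. We have not optimized the constants.

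\begin{thebibliography}{99}\small
\bibitem{AB} J.-Y. Audibert and O. Bousquet. Combining PAC-Bayesian and generic chaining bounds. \emph{J. Mach. Learn. Res.}, 8, 2007.
\bibitem{Bed} W. Bednorz. Concentration via chaining method and its applications. arXiv:1405.0676, 2014.
\bibitem{BS} D. Belomestny and V. Spokoiny. Concentration inequalities for smooth random fields. arXiv:1307.1565, 2013.
\bibitem{CG} O. Catoni and I. Giulini. Dimension-free PAC-Bayesian bounds for matrices, vectors, and linear least squares regression. arXiv:1712.02747, 2017.
\bibitem{CS} Y. Cho and L. K. Saul. Kernel methods for deep learning. In \emph{NIPS}, 2009.
\bibitem{CBMF} K. Cutajar, E. V. Bonilla, P. Michiardi, and M. Filippone. Random feature expansions for deep Gaussian processes. In \emph{ICML}, 2017.
\bibitem{DFS} A. Daniely, R. Frostig, and Y. Singer. Toward deeper understanding of neural networks: the power of initialization and a dual view on expressivity. In \emph{NIPS}, 2016.
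\bibitem{DRZ} C. Daskalakis, D. Rohatgi, and M. Zampetakis. Constant-expansion suffices for compressed sensing with generative priors. arXiv:2006.04237, 2020.
\bibitem{Dir} S. Dirksen. Tail bounds via generic chaining. \emph{Electron. J. Probab.}, 20, 2015.
\bibitem{GRR} A. M. Garsia, E. Rodemich, and H. Rumsey. A real variable lemma and the continuity of paths of some Gaussian processes. \emph{Indiana Univ. Math. J.}, 20, 1970.
\bibitem{GT} D. Gilbarg and N. S. Trudinger. \emph{Elliptic Partial Differential Equations of Second Order}. Springer, second edition, 1983.
\bibitem{GK} A. Goe{\ss}mann and G. Kutyniok. The restricted isometry of ReLU networks: generalization through norm concentration. arXiv:2007.00479, 2020.
\bibitem{HMFG} J. Hensman, A. G. de G. Matthews, M. Filippone, and Z. Ghahramani. MCMC for variationally sparse Gaussian processes. In \emph{NIPS}, 2015.
\bibitem{Men} S. Mendelson. Upper bounds on product and multiplier empirical processes. \emph{Stochastic Process. Appl.}, 126, 2016. arXiv:1410.8003.
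\bibitem{Oli} R. I. Oliveira. The lower tail of random quadratic forms with applications to ordinary least squares. \emph{Probab. Theory Related Fields}, 166, 2016.
\bibitem{RR} A. Rahimi and B. Recht. Random features for large-scale kernel machines. In \emph{NIPS}, 2007.
\bibitem{SD} H. Salimbeni and M. Deisenroth. Doubly stochastic variational inference for deep Gaussian processes. In \emph{NIPS}, 2017.
\bibitem{Spo} V. Spokoiny. Parametric estimation. Finite sample theory. \emph{Ann. Statist.}, 40, 2012.
\bibitem{Wel} G. Welper. Approximation results for gradient descent trained neural networks. arXiv:2309.04860, 2023.
\bibitem{Zhi} N. Zhivotovskiy. Dimension-free bounds for sums of independent matrices and simple tensors via the variational principle. arXiv:2108.08198, 2021.
\bibitem{ZXS} H. H. Zhou, Y. Xiong, and V. Singh. Building Bayesian neural networks with blocks: on structure, interpretability and uncertainty. arXiv:1806.03563, 2018.
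\end{thebibliography}

\newpage
\section{Supplement}

We record some extensions and then give the proofs. Section \ref{sec:proof} contains the entire proof of Theorem \ref{thm:main}.

\subsection{Extensions to other activations, weight scales and biases}

The proof of Theorem \ref{thm:main} uses only that ReLU is $1$-Lipschitz, vanishes at $0$, and is differentiable outside a finite set. It therefore holds with the same constants for every such activation, including $\tanh$ and $\arctan$. For weights $\rho N(0,I_d)$ with $\rho>0$, apply the theorem to $\rho\M$. For independent standard Gaussian biases, apply it to $\M\times\{1\}\subset\R^{d+1}$.

\subsection{Proofs of the results}

\subsubsection{The proof of uniform concentration}\label{sec:proof}

\begin{proof}[\bf Proof of Lemma \ref{lem:avg}]
Fix $z\in\Omega$ and let $m=\E F(U)$. Take $T$ uniform on $(0,1)$ and independent of $(U,V)$, and put
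\[
P=(1-T)z+TU,\qquad Q=\frac{z-U+V}{3}.
\]
Since $P$ has a density, $F$ is almost surely differentiable at $P$. Integrating along the segment from $U$ to $z$ gives
\[
F(z)-m=\E\big[(z-U)\cdot\nabla F(P)\big]=3\,\E\big[Q\cdot\nabla F(P)\big],
\]
where the second equality holds because $V$ is centered and independent of $P$.

Given $T=t$, the affine map $(U,V)\mapsto(P,Q)$ has determinant $(t/3)^n$. By convexity and symmetry, it sends $\Omega^2$ into $\Omega^2$. Changing variables, we get $(t/3)^n\,\E[G(P,Q)\mid T=t]\le\E\,G(U,V)$ for every measurable $G\ge0$. Since $\E\log T=-1$, Jensen's inequality yields
\[
\frac{e^{(F(z)-m)/3}}{(3e)^n}
=\exp\E\Big[Q\cdot\nabla F(P)+n\log\frac T3\Big]
\le\E\Big[\Big(\frac T3\Big)^ne^{Q\cdot\nabla F(P)}\Big]
\le\E\,e^{V\cdot\nabla F(U)} .
\]
The right side is the same for $-F$, as $V$ is symmetric. So the bound also holds with $|F(z)-m|$ on the left, for every $z\in\Omega$. Finally, $\sup_\Omega|F|\le2\sup_\Omega|F-m|$ because $F(0)=0$.
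\end{proof}

\begin{proof}[\bf Proof of Lemma \ref{lem:mgf}]
Almost surely $w\cdot x$ and $w\cdot y$ are nonzero, and the product rule gives
\[
|\xi|\le\frac{|w\cdot x'||w\cdot y|+|w\cdot x||w\cdot y'|}{8}
\le\frac{(w\cdot x)^2+(w\cdot y)^2+(w\cdot x')^2+(w\cdot y')^2}{16}.
\]
The right side is the average of four variables, each stochastically at most $g^2/4$, where $g\sim N(0,1)$. The function $\psi(t)=e^t-1-t$ is convex and increasing on $[0,\infty)$, so
\[
\E\,\psi(|\xi|)\le\E\,\psi(g^2/4)=\sqrt2-\tfrac54<\tfrac16 .
\]
Its power series shows that $\psi(s\xi)\le s^2\psi(|\xi|)$ for $0\le s\le1$. Hence $\E e^{s\xi}\le1+s\E\xi+s^2/6\le e^{s\E\xi+s^2/6}$.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm:main}]
(a) Let $\Omega=B\times B\subset\R^{2d}$ and $S=\sup_\Omega|\Delta|$. By scaling we may assume $c_\M=1$, so that $p(\epsilon)\le\Prob(S>\tau)$.

On any bounded set, $h_w$ is Lipschitz with constant $O(\|w\|_2^2)$. Thus $\Delta$ is locally Lipschitz, and dominated convergence shows that $\K$ is differentiable at $x,y\ne0$ with $\nabla\K=\E\nabla h_w$. Also, $\hat\K$ is differentiable outside finitely many hyperplanes, and $\Delta(0,0)=0$. So Lemma \ref{lem:avg} applies to $F=sr\Delta/8$, where $0\le s\le1$.

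Given $(U,V)$, we have $V\cdot\nabla F(U)=s\sum_{i=1}^r(\xi_i-\E\xi_i)$, where the $\xi_i$ are independent copies of the variable in Lemma \ref{lem:mgf}. Take the expectation over the weights in Lemma \ref{lem:avg} and exchange the order of integration. This gives
\[
\E\,e^{srS/48}\le(3e)^{2d}\,e^{rs^2/6}.
\]
Choose $s=\min(1,\tau/16)$, so that $s^2/6\le s\tau/96$. By Markov's inequality,
\[
\Prob(S>\tau)\le(3e)^{2d}e^{rs^2/6-rs\tau/48}\le(3e)^{2d}e^{-rs\tau/96},
\]
which is the claimed bound.

(b) Since $(3e)^2<67$ and $\epsilon_0\ge\max(\epsilon,16c_\M^2)$, part (a) gives $p(\epsilon)\le67^d\exp\{-r\epsilon^2/(96c_\M^2\epsilon_0)\}$. As $p(\epsilon)\le1$ and $0<\theta\le1$, it follows that
\[
p(\epsilon)\le p(\epsilon)^{\theta/(1+d)}
\le67^\theta\exp\left\{-\frac{\theta r\epsilon^2}{96(1+d)c_\M^2\epsilon_0}\right\}
\le\kappa\exp\left\{-\frac{r\epsilon^2}{8(1+d)\nu_\M^2}\right\}.\qedhere
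\]
\end{proof}

\subsubsection{Proof of Proposition \ref{prop:nec}}

\begin{proof}
The pair $(w\cdot x,w\cdot y)$ is a nondegenerate Gaussian vector. So $\K(x,y)>0$, and the only atom of $h_w(x,y)$ is at $0$. The same is then true of the independent average $\hat\K(x,y)$. Thus $\Delta(x,y)\ne0$ almost surely, and letting $\epsilon\to0$ gives $\kappa\ge1$.

Next, put $t=\sqrt{r(\epsilon+\K(x,y))}$. If $(w_1\cdot x,w_1\cdot y)\in(t,t+1)^2$, then $\Delta(x,y)>\epsilon$. Bounding the Gaussian density from below on this square shows that the event has probability at least $ce^{-C\epsilon}$, with $c,C>0$ independent of $\epsilon$. This exceeds $\kappa e^{-b\epsilon^2}$ for large $\epsilon$, so $\epsilon_0<\infty$.
\end{proof}

\subsubsection{Proof of Theorem \ref{thm:post}}

\begin{proof}
Fix a layer and a column, and condition on $H$. In both cases of the theorem, the square matrix $A=\Phi(Z)$ satisfies
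\[
AA^T=k(Z,Z),\qquad \Phi(H)A^T=k(H,Z),\qquad \Phi(H)\Phi(H)^T+D(H)=k(H,H).
\]
In particular $A$ is invertible, and $D(H)=0$ when $k=\hat\K$. Comparing covariances, we see that the prior law of $(\mathbf u,\mathbf f)$ is realized by
\[
\mathbf u=A\mathbf v,\qquad \mathbf f=\Phi(H)\mathbf v+\mathbf e,
\]
with $\mathbf v\sim N(0,I_r)$ and $\mathbf e\sim N(0,D(H))$ independent. Assigning a new Gaussian law to $\mathbf u$ while keeping the law of $\mathbf f$ given $\mathbf u$ is therefore the same as assigning a new Gaussian law to $\mathbf v=A^{-1}\mathbf u$ in this display. Since $A$ does not depend on $H$, the laws of the outputs agree by induction over the layers. Invertible maps preserve KL divergence, so $\KL(q(\mathbf u)\|p(\mathbf u))=\KL(q(\mathbf v)\|p(\mathbf v))$, and the ELBOs agree as well.
\end{proof}

\end{document}
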